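\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\fH}{\mathfrak H}
\newcommand{\sv}{\mathsf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\aL}{\alpha_{\operatorname{LSI}}}
\newcommand{\aM}{\alpha_{\operatorname{MLSI}}}
\newcommand{\scw}{\sigma_{\mathrm{cw}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Holley--Stroock for noncommuting perturbations]
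{A Holley--Stroock theorem for quantum Gibbs samplers\\ under noncommuting perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a perturbation theorem of Holley--Stroock type, with no commutation assumption, for the Chen--Kastoryano--Gily\'en Gibbs sampler with Metropolis weight and single-qubit Pauli couplings. For finite-range qubit Hamiltonians of bounded local strength on $\mathbb Z^d$, at every positive temperature, a finite-range perturbation whose terms have bounded total norm changes the low eigenvalues of the generator and the logarithmic Sobolev constant by at most a fixed power. The constants do not depend on the volume. Hence a uniform spectral gap and a uniform logarithmic Sobolev inequality both survive local defects of any fixed strength. On arbitrary interaction graphs, the eigenvalue comparison holds up to a power of the number $n$ of qubits. The exponent is $O(\beta)$ at large inverse temperature $\beta$, and on general graphs this is optimal up to a factor $\ln\beta$: we construct $6$-local Hamiltonians of bounded degree for which one extra term of norm one raises the gap from at most $e^{-\beta n/6}$ to at least $\beta^{-O(n)}$. The classical, linear form of the Holley--Stroock principle therefore fails for this sampler.
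\end{abstract}

\maketitle

\section{Introduction}

A quantum system in contact with a heat bath relaxes towards its Gibbs state. The speed of this relaxation limits the lifetime of information stored in the system, and it sets the cost of preparing the state dissipatively on a quantum computer. It is usually estimated through a spectral gap or a logarithmic Sobolev inequality (LSI). Such estimates are proved for idealized Hamiltonians, whereas actual systems have impurities and faulty couplings. This paper determines how much of an estimate remains valid when a few terms of the Hamiltonian are replaced by arbitrary ones.

\head{The Holley--Stroock principle.}
For classical spins the answer is due to Holley and Stroock \cite{HS}. Replacing a weight $e^{-H}$ by $e^{-H-V}$ changes variances, entropies and the Metropolis Dirichlet form by bounded factors. The gap and the LSI constant therefore change by a factor of at most $e^{4\|V\|_\infty}$. The argument needs no smallness of $V$ and no information on the phase of the system.

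Junge, LaRacuente and Rouz\'e \cite{JLR} asked for a quantum version of this principle, as a tool for transferring inequalities between reference states. They proved one for the LSI, the modified LSI and its complete version. It applies to two GNS-symmetric generators that share their Lindblad operators and have commuting invariant states.

Neither condition holds for a general pair of local Hamiltonians $H$ and $H+V$. There is no bounded density to work with, because the exponential is not operator monotone. Araki's estimates \cite{Araki} supply a substitute in one dimension, but in higher dimensions the imaginary-time evolution of a local operator can diverge \cite{Bouch}. Moreover, the quasi-local samplers of Chen, Kastoryano and Gily\'en \cite{CKG} are only KMS-symmetric. Their jump operators are built from the evolution generated by $H$, so a single new term modifies all of them.

\head{Main results.}
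We absorb the inverse temperature into the Hamiltonian and write $\sigma=e^{-H}/\tr e^{-H}$. Let $\Lambda$ be a set of $n$ qubits. For $k\in\mathbb N$ and $\beta\ge1$, let $\fH(k,\beta)$ be the class of Hamiltonians
\[
H=\sum_{S\subset\Lambda,\ 1\le|S|\le k}h_S,\qquad \max_{i\in\Lambda}\sum_{S\ni i}\|h_S\|\le\beta,
\]
where $h_S$ is self-adjoint and supported on $S$. Thus $\beta$ bounds the inverse temperature in units of the local interaction strength. If $\Lambda\subset\mathbb Z^d$ and $h_S=0$ whenever $\operatorname{diam}S>R$, we say that $H$ has range $R$. For $H,H'\in\fH(k,\beta)$ we set
\begin{equation}\label{eq:params}
V=H'-H=\sum_Sv_S,\qquad \sv=\sum_S\|v_S\|,\qquad p=16\lceil k\beta\rceil,
\end{equation}
where $v_S=h_S'-h_S$. To each $H$ we attach the sampler of \cite{CKG} with Metropolis weight and single-qubit Pauli couplings, recalled in Section \ref{sec:samplers}. Its generator has eigenvalues $0=\lambda_0(H)<\lambda_1(H)\le\lambda_2(H)\le\cdots$ and gap $\lambda(H)=\lambda_1(H)$. Its LSI and modified LSI constants are denoted by $\aL(H)$ and $\aM(H)$.

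\begin{theorem}\label{thm:lattice}
Let $\Lambda\subset\mathbb Z^d$ be finite and let $H,H'\in\fH(k,\beta)$ have range $R$. There is a constant $C$, depending only on $k,\beta,d,R$, such that the following holds with $K=Ce^{C\sv}$:
\begin{enumerate}
\item[(i)] $\lambda_j(H')\le K\big(\lambda_j(H)+\lambda_j(H)^{1/(2p)}\big)$ for every $j$;
\item[(ii)] $\lambda(H')\ge K^{-1}\lambda(H)^{2p}$;
\item[(iii)] $\aL(H')\ge K^{-1}\lambda(H)^{2p}\,\aL(H)\ge K^{-1}\aL(H)^{2p+1}$.
\end{enumerate}
\end{theorem}

Fix $k,\beta,d,R$. If $\sv=O(1)$, a volume-independent gap or LSI passes from $H$ to $H'$. In the second case the sampler of $H'$ also contracts relative entropy at a constant rate, and so mixes in time $O(\ln n)$. If $\sv=O(\ln n)$, an inverse polynomial gap is preserved. Part (i) is also informative in ordered phases: eigenvalues below $e^{-\ell}$ stay below $e^{-\ell/(3p)}$, provided that $\ell$ is large and $\sv=o(\ell)$.

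The lattice geometry is used only to remove the dependence on the volume.

\begin{theorem}\label{thm:graph}
There is $C=C(k,\beta)$ such that, for all $H,H'\in\fH(k,\beta)$ on $n$ qubits and every $j$,
\[
\lambda_j(H')\le Ce^{C\sv}\,n\,\lambda_j(H)^{1/p}.
\]
\end{theorem}

The results of \cite{HS} and \cite{JLR} have exponent one. In Theorem \ref{thm:graph} the exponent has to grow with $\beta$, because a local perturbation can allow the system to tunnel through a macroscopic energy barrier.

\begin{theorem}\label{thm:sharp}
There are absolute constants $\beta_0$ and $B$ with the following property. For every $\beta\ge\beta_0$ and infinitely many $n$, there are $H,H'\in\fH(6,\beta)$ on $n$ qubits, with interaction degree bounded in terms of $\beta$, such that $H'-H$ is a single three-qubit term of norm one and
\[
\lambda(H)\le e^{-\beta n/6},\qquad \lambda(H')\ge\beta^{-Bn}.
\]
\end{theorem}

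An inequality $\lambda(H)\ge e^{-o(n)}\lambda(H')^{a}$ can therefore hold for all pairs in $\fH(6,\beta)$ with $\sv\le1$ only if $a\ge\beta/(6B\ln\beta)$, while Theorem \ref{thm:graph} gives $a=O(\beta)$. Both statements carry over to $\aL$ and $\aM$, which agree with the gap up to a factor $O(\beta n)$ by \eqref{eq:chain} below.

Two questions remain open. The example of Theorem \ref{thm:sharp} lives on a tree and an expander, and we do not know whether exponent one is possible on $\mathbb Z^d$. Also, our volume-independent bound on $\aM(H')$ assumes an LSI for $H$. We do not obtain it from the modified inequality alone, and we do not treat the complete modified inequality.

\head{Earlier work.}
Most stability results for noncommuting samplers concern weak perturbations of special reference systems. These include infinite temperature \cite{RFA}, free fermions \cite{TZ,SMBB}, and dynamics satisfying a Dobrushin--Shlosman condition \cite{RF}; see also \cite{MRSCT}. They allow extensive perturbations of small strength, so they are complementary to ours. Becker, Rouz\'e and Salzmann \cite{BRS} preserve an LSI when the Gibbs weight changes on a finite-dimensional energy subspace, provided that the new generator is known to be gapped. Chen, Ding and Lu \cite{CDL} transport an LSI along a path of Hamiltonians under local mixing conditions, which they verify in one dimension and at high temperature. Theorem \ref{thm:lattice} makes no assumption on local mixing or decay of correlations, and the gap of the perturbed sampler is part of its conclusion.

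\head{Outline of the paper.}
The proof starts from the fact that $e^{H/p}e^{-H'/p}$ is bounded uniformly in the volume, even when $e^{H/2}e^{-H'/2}$ is not. A change of measure is therefore available in $L_p$. After the preliminaries of Section \ref{sec:samplers}, we show in Section \ref{sec:Lp} that the $p$-th root of a state of small Dirichlet energy has small twisted commutators with all local operators. In Section \ref{sec:HS} we change the measure in $L_p$ and return to $L_2$. On vectors of small energy, this nonlinear operation turns out to be close to a fixed linear and quasi-local map, which yields Theorems \ref{thm:lattice} and \ref{thm:graph}. Section \ref{sec:tunnel} proves Theorem \ref{thm:sharp}.

Several ingredients have precedents. The estimate of Section \ref{sec:Lp} is a twisted analogue of the H\"older continuity of noncommutative Mazur maps \cite{Ricard}, and related analytic families on a strip appear in \cite{GW2,Wang}. Recovering local operators from filtered ones at the price of a H\"older exponent is an idea of Chen and Rouz\'e \cite{CR}. It was applied to metastable states in \cite{BCV}. The linear map of Section \ref{sec:HS} is a variant of Hastings' quantum belief propagation \cite{Hastings}. The comparison of relative entropies builds on \cite{JLR}.

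\head{Notations and definitions.}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten norms, and $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. The positive and negative parts of a self-adjoint $\xi$ are $\xi_\pm$. The set of the $3n$ single-qubit Pauli matrices is $\cA$. Integrals without limits are over $\mathbb R$. Constants $C$ may change from line to line. They depend only on $k$ and $\beta$, and also on $d$ and $R$ when a range is assumed. The letter $K$ stands for any quantity of the form $Ce^{C\sv}$. Objects attached to $H'$ carry a prime.

\section{Quantum Gibbs samplers and their Dirichlet forms}\label{sec:samplers}

\noindent\textbf{Filtered operators:}
For a matrix $a$, $z\in\mathbb C$ and $\omega\in\mathbb R$, define
\[
a(z)=e^{zH}ae^{-zH},\qquad
a_\omega=\frac1{\sqrt{2\pi}}\int f(t)e^{-i\omega t}a(it)\,dt,\qquad f(t)=(2/\pi)^{1/4}e^{-t^2}.
\]
Let $a=\sum_\nu a^{[\nu]}$ be the decomposition into Bohr frequencies, so that $[H,a^{[\nu]}]=\nu a^{[\nu]}$. Then $a_\omega=(2\pi)^{-1/4}\sum_\nu e^{-(\omega-\nu)^2/4}a^{[\nu]}$. With $c_f=(8\pi)^{-1/4}$ and $u\in\mathbb R$, it follows that
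\begin{equation}\label{eq:filter}
\|a_\omega\|\le\|a\|,\qquad (a_\omega)^*=(a^*)_{-\omega},\qquad a=c_f\int a_\omega\,d\omega,\qquad a_\omega(u)=e^{u\omega+u^2}a_{\omega+2u}.
\end{equation}
We put $r=1/(4k\beta)$, so that $1/p\le r/4$. The following estimates are standard.

\begin{lemma}\label{lem:analytic}
Let $H,H'\in\fH(k,\beta)$ and let $b$ be supported on at most $k$ qubits. Then
\[
\|b(z)\|\le2\|b\|\quad(|\operatorname{Re}z|\le r),\qquad \|b_\omega\|\le3e^{-r|\omega|}\|b\|,\qquad \|e^{H/p}e^{-H'/p}\|\le e^{2\sv/p}.
\]
\end{lemma}

\begin{proof}
Each nested commutator in $\ad_H^j(b)$ is supported on at most $(j+1)k$ qubits. By induction, $\|\ad_H^j(b)\|\le(2k\beta)^jj!\,\|b\|$. Summing the exponential series gives the first bound for real $z$, and the imaginary part of $z$ acts isometrically. By \eqref{eq:filter}, $\|b_\omega\|\le e^{-u\omega+u^2}\|b(u)\|$, and the choice $u=\pm r$ gives the second bound. The third follows from Gr\"onwall's lemma, since $\frac d{du}e^{uH}e^{-uH'}=-V(u)e^{uH}e^{-uH'}$ and $\|V(u)\|\le2\sv$ for $0\le u\le r$.
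\end{proof}

\head{Twisted commutators:}
For $q\ge2$ and matrices $a,x$, let
\[
\partial_q(a;x)=ax-x\,a(1/q).
\]
If $x=Xe^{-H/q}$, then $\partial_q(a;x)=[a,X]e^{-H/q}$. We will use a Leibniz rule and a telescoping identity, both valid for arbitrary $x$:
\begin{align}
\partial_q(ab;x)&=a\,\partial_q(b;x)+\partial_q(a;x)\,b(1/q),\label{eq:leibniz}\\
ax^j-x^ja(j/q)&=\sum_{l=0}^{j-1}x^l\,\partial_q\big(a(l/q);x\big)\,x^{j-1-l}.\label{eq:telescope}
\end{align}

\head{The sampler:}
The Metropolis weight is $\gamma(\omega)=\min\{1,e^{-\omega-1/2}\}$. To $A\in\cA$ we attach the jump operators $L_\omega=\gamma(\omega)^{1/2}A_\omega$, leaving $A$ implicit. Since $\gamma(-1-\omega)=e^{\omega+1/2}\gamma(\omega)$, the identities \eqref{eq:filter} give
\begin{equation}\label{eq:KMS}
L_\omega(1/2)=L_{-1-\omega}^*.
\end{equation}
The sampler of \cite{CKG} is the quantum Markov semigroup $e^{-t\cL}$ whose generator acts on states by
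\[
\cL_*(\rho)=\sum_{A\in\cA}\Big(G\rho+\rho G^*-\int L_\omega\rho L_\omega^*\,d\omega\Big),\qquad
G=(1+e^{\ad_H/2})^{-1}(Q),\quad Q=\int L_\omega^*L_\omega\,d\omega.
\]
We identify $\cL_*$ with the similar operator $\xi\mapsto\sigma^{-1/4}\cL_*(\sigma^{1/4}\xi\sigma^{1/4})\sigma^{-1/4}$ on the Hilbert--Schmidt space, and write $\cE$ for its quadratic form. The next formula is from \cite{RFA} and \cite[Lemma X.2]{CR}. We include the computation to fix the normalization.

\begin{lemma}\label{lem:form}
Let $w(t)=1/\cosh(2\pi t)$. The operator above is self-adjoint, and $\cE=\sum_{A\in\cA}\cE_A$, where
\begin{equation}\label{eq:form}
\cE_A(\xi)=\iint w(t)\,\|\partial_2(L_\omega(it);\xi)\|_2^2\,d\omega\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tilde L_\omega=L_\omega(1/2)$. By \eqref{eq:KMS} and the substitution $\omega\mapsto-1-\omega$, the form $\int\|\partial_2(L_\omega;\xi)\|_2^2\,d\omega$ belongs to the operator
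\[
\xi\mapsto Q\xi+\xi Q-\int(\tilde L_\omega\xi L_\omega^*+L_\omega\xi\tilde L_\omega^*)\,d\omega.
\]
Now evolve the jump operators in time and integrate, using
\begin{equation}\label{eq:fourier}
\int w(t)e^{i\nu t}\,dt=\frac1{2\cosh(\nu/4)}.
\end{equation}
The matrix $Q$ becomes $G(1/4)=G(1/4)^*$. The term $L_\omega^{[\nu]}\xi(L_\omega^{[\mu]})^*$ receives the coefficient $(e^{\nu/2}+e^{\mu/2})/(2\cosh\frac{\nu-\mu}4)=e^{(\nu+\mu)/4}$. The result is
\[
G(1/4)\xi+\xi G(1/4)^*-\int L_\omega(1/4)\,\xi\,L_\omega(1/4)^*\,d\omega,
\]
which is the contribution of $A$ to the generator.
\end{proof}

By \eqref{eq:form}, $\cE(\xi)=0$ exactly when $\xi\sigma^{-1/2}$ commutes with $\cA$. So the kernel is $\mathbb C\sigma^{1/2}$. Lemma \ref{lem:analytic} and \eqref{eq:KMS} give $\cE_A(\xi)\le C\|\xi\|_2^2$. The generator preserves self-adjointness, so its eigenvalues can be computed by the min-max principle on the real space of self-adjoint matrices. The semigroup preserves positivity, so the associated bilinear form satisfies $\cE(\xi_+,\xi_-)\le0$. Hence, for self-adjoint $\xi$,
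\begin{equation}\label{eq:markov}
\cE(|\xi|)\le\cE(\xi_+)+\cE(\xi_-)\le\cE(\xi).
\end{equation}
Finally, $\gamma\le1$ and Plancherel's theorem show that, for every matrix $X$,
\begin{equation}\label{eq:plancherel}
\cE_A(X\sigma^{1/2})\le\iint w(t)f(\tau)^2\,\big\|[A(it+i\tau),X]\sigma^{1/2}\big\|_2^2\,d\tau\,dt.
\end{equation}

\head{Functional inequalities:}
The constants $\aL$ and $\aM$ are the largest ones such that, for all states $\rho$ and all $t\ge0$,
\[
\aL\,D(\rho\|\sigma)\le\cE(\rho^{1/2}),\qquad D(e^{-t\cL_*}\rho\|\sigma)\le e^{-\aM t}D(\rho\|\sigma).
\]
For self-adjoint $\xi$, let $\Ent(\xi)=\|\xi\|_2^2\,D\big(\xi^2/\|\xi\|_2^2\,\big\|\,\sigma\big)$, and let $\xi^\circ$ be the component of $\xi$ orthogonal to $\sigma^{1/2}$. The noncommutative Rothaus inequality \cite{OZ} states that
\begin{equation}\label{eq:rothaus}
\Ent(\xi)\le\Ent(\xi^\circ)+2\|\xi^\circ\|_2^2.
\end{equation}
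It is the derivative at $q=2$ of the convexity inequality $\|X\|_{q,\sigma}^2\le|\tr\sigma X|^2+(q-1)\|X-\tr\sigma X\|_{q,\sigma}^2$ of \cite{RX}, where $q\ge2$, $\|X\|_{q,\sigma}=\|\sigma^{1/(2q)}X\sigma^{1/(2q)}\|_q$ and $\xi=\sigma^{1/4}X\sigma^{1/4}$. We also have
\begin{equation}\label{eq:chain}
\frac{\lambda}{2+\ln\|\sigma^{-1}\|}\le\aL\le\frac1\pi\,\aM\le\frac2\pi\,\lambda.
\end{equation}
The first inequality follows from \eqref{eq:rothaus}. The last follows by perturbing $\sigma$ along an eigenvector of $\cL_*$. The middle one is the $L_1$-regularity of KMS-symmetric semigroups, see \cite[Theorem 5.1]{GW2} and \cite[Remark 3.7]{Wang}.

\section{From $L_2$ to $L_p$}\label{sec:Lp}

In this section we show that the Dirichlet energy of $\rho^{1/2}$ controls the twisted commutators of $\rho^{1/p}$. The first statement uses no locality.

\begin{prop}\label{prop:mazur}
Let $H$ be any self-adjoint matrix, $\rho$ a state and $q\ge4$. For every matrix $a$,
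\[
\int e^{-8|s|}\,\|\partial_q(a(is);\rho^{1/q})\|_q^q\,ds\le11\,(2\|a\|)^{q-2}\,I(a),
\]
where $I(a)=\int w(t)\|\partial_2(a(it);\rho^{1/2})\|_2^2\,dt$.
\end{prop}

\begin{proof}
By continuity we may assume that $\rho$ is invertible. Let $g(z)=\rho^za(z)\rho^{1/2-z}$. Then
\[
g(it)-g(\tfrac12+it)=\rho^{it}\,\partial_2(a(it);\rho^{1/2})\,\rho^{-it},
\]
so that $I(a)=\int w(t)\|g(it)-g(\frac12+it)\|_2^2\,dt$. We claim that this is a variance on the boundary of the strip $0\le\operatorname{Re}z\le\frac12$:
\begin{equation}\label{eq:variance}
I(a)=\int w(t)\Big(\|g(it)-g(\tfrac14)\|_2^2+\|g(\tfrac12+it)-g(\tfrac14)\|_2^2\Big)\,dt.
\end{equation}
Indeed, $g(z)=\sum_\mu e^{\mu(z-1/4)}g_\mu$ is a finite sum with real exponents and matrix coefficients. By \eqref{eq:fourier}, the coefficient of $\tr(g_\nu^*g_\mu)$ on either side of \eqref{eq:variance} is $\cosh\frac{\mu+\nu}4/\cosh\frac{\mu-\nu}4-1$.

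Fix $s\in\mathbb R$ and let $F(z)=a(is)\rho^z-\rho^za(is+z)$. This function is entire and bounded on the strip. It satisfies $F(1/q)=\partial_q(a(is);\rho^{1/q})$ and
\[
\|F(it)\|\le2\|a\|,\qquad \|F(\tfrac12+it)\|_2=\|g(is)-g(\tfrac12+is+it)\|_2.
\]
Put $\theta=2/q$. The Stein--Hirschman interpolation theorem \cite[Theorem 3.1]{SBT}, rescaled to our strip, states that
\[
\ln\|F(1/q)\|_q\le(1-\theta)\sup_t\ln\|F(it)\|+\theta\int\mu_\theta(t)\ln\|F(\tfrac12+it)\|_2\,dt,
\]
where $\mu_\theta(t)=\sin(\pi\theta)/[\theta(\cosh2\pi t+\cos\pi\theta)]$ is a probability density. As $\theta\le\frac12$, we have $\mu_\theta\le\pi w$. Multiplying by $q$ and applying Jensen's inequality, we obtain
\begin{align*}
\|F(1/q)\|_q^q&\le\pi(2\|a\|)^{q-2}\int w(t)\,\|g(is)-g(\tfrac12+is+it)\|_2^2\,dt\\
&\le\pi(2\|a\|)^{q-2}\Big(\|g(is)-g(\tfrac14)\|_2^2+2e^{2\pi|s|}I(a)\Big).
\end{align*}
The second line uses $\int w=\frac12$, the bound $w(t-s)\le e^{2\pi|s|}w(t)$, and \eqref{eq:variance}. Now integrate against $e^{-8|s|}$, which is at most $w(s)$, and use \eqref{eq:variance} again. The resulting constant is $\pi(1+4/(8-2\pi))<11$.
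\end{proof}

For large exponents, the factor $\|a\|^{q-2}$ compensates for the small weight that the sampler gives to energy-raising jumps. This allows us to remove the filter.

\begin{cor}\label{cor:bare}
Let $H\in\fH(k,\beta)$, $\xi\ge0$ and $x=\xi^{2/p}$. If $b$ is supported on at most $k$ qubits, then
\begin{equation}\label{eq:bare}
\int e^{-|t|}\,\|\partial_p(b(it);x)\|_p\,dt\le C\|b\|\,\cE(\xi)^{1/p}.
\end{equation}
Moreover, for every $A\in\cA$,
\begin{equation}\label{eq:pointwise}
\|\partial_p(A;x)\|_p\le Cn\,\cE(\xi)^{1/p}.
\end{equation}
\end{cor}

\begin{proof}
By homogeneity, let $\|\xi\|_2=1$. Write $A\in\cA$ as $c_f\int A_\omega\,d\omega$. Minkowski's inequality and Proposition \ref{prop:mazur} give
\[
\Big(\int e^{-8|t|}\|\partial_p(A(it);x)\|_p^p\,dt\Big)^{1/p}\le C\int\|A_\omega\|^{1-2/p}\gamma(\omega)^{-1/p}\big(\gamma(\omega)I(A_\omega)\big)^{1/p}\,d\omega.
\]
By Lemma \ref{lem:analytic}, $\|A_\omega\|^{1-2/p}\gamma(\omega)^{-1/p}\le Ce^{-r|\omega|/2}$. Since $\int\gamma(\omega)I(A_\omega)\,d\omega=\cE_A(\xi)$, H\"older's inequality bounds the right-hand side by $C\cE(\xi)^{1/p}$. As $8/p\le\frac12$, H\"older's inequality in $t$ then gives \eqref{eq:bare} for $b=A$. A general $b$ is a combination of at most $4^k$ products of at most $k$ Pauli matrices, with coefficients bounded by $\|b\|$. For these products, apply \eqref{eq:leibniz} and Lemma \ref{lem:analytic}.

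Summing \eqref{eq:bare} over the terms of $H$ gives $\|[H,x]\|_p\le Cn\cE(\xi)^{1/p}$. The same bound therefore holds for $\|x(-it)-x\|_p$ when $|t|\le1$. We also have $\|\partial_p(A;x(-it))\|_p=\|\partial_p(A(it);x)\|_p$, and $\|\partial_p(A;y)\|_p\le3\|y\|_p$ for every $y$. Averaging over $t\in[0,1]$ proves \eqref{eq:pointwise}.
\end{proof}

\section{A noncommuting Holley--Stroock perturbation argument}\label{sec:HS}

Fix $H,H'\in\fH(k,\beta)$. For $s\in[0,1]$, the Hamiltonian $H_s=H+sV$ is also in $\fH(k,\beta)$. A superscript $s$, as in $b^s_\omega(z)$ or $\partial_p^s$, means that evolution and filtering are taken with respect to $H_s$. Define
\begin{equation}\label{eq:zeta}
\Phi_s=c_f\int_0^\infty\!d\omega\int_{-1/2}^0\!du\;V_\omega^s(u),\qquad \frac{d\zeta_s}{ds}=-\Phi_s\zeta_s,\quad\zeta_0=1,\qquad\zeta=\zeta_1.
\end{equation}
By \eqref{eq:filter}, $V^s_\omega(u)=e^{u\omega+u^2}V^s_{\omega+2u}$, and $u\omega\le0$ on the domain of integration. Lemma \ref{lem:analytic} thus gives $\|\Phi_s\|\le C\sv$ and $\|\zeta_s^{\pm1}\|\le K$. Our change of measure is the linear map $\xi\mapsto\zeta\xi\zeta^*$.

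\begin{theorem}\label{thm:forms}
We have $\zeta e^{-H/2}\zeta^*=e^{-H'/2}$. If $\xi$ is self-adjoint with $\|\xi\|_2=1$, then
\begin{equation}\label{eq:near}
\cE_A'(\zeta\xi\zeta^*)\le K\,\cE(\xi)^{1/p}\qquad\text{for every }A\in\cA.
\end{equation}
If moreover $\Lambda\subset\mathbb Z^d$ and $H,H'$ have range $R$, then
\begin{equation}\label{eq:total}
\cE'(\zeta\xi\zeta^*)\le K\big(\cE(\xi)+\cE(\xi)^{1/(2p)}\big).
\end{equation}
\end{theorem}

We prove this in the next three paragraphs, and then turn to relative entropies.

\head{Change of measure in $L_p$:}
Let $\xi\ge0$ with $\|\xi\|_2=1$, and put $\eps=\cE(\xi)$. Write
\[
x=\xi^{2/p}=Xe^{-H/p},\qquad x_s=Xe^{-H_s/p}=xE_s,\qquad E_s=e^{H/p}e^{-H_s/p}.
\]
By Lemma \ref{lem:analytic}, $\|E_s^{\pm1}\|\le K$, and hence $\|x_s\|_p\le K$. For every matrix $a$,
\begin{equation}\label{eq:change}
\partial_p^s(a;x_s)=[a,X]e^{-H_s/p}=\partial_p(a;x)E_s.
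\end{equation}
This identity replaces the pointwise comparison of gradients in the classical argument. We still have to account for the change of the time evolution.

\begin{lemma}\label{lem:transport}
If $b$ is supported on at most $k$ qubits, then for all $s\in[0,1]$ and $t,\omega\in\mathbb R$,
\[
\|\partial_p^s(b_\omega^s(it);x_s)\|_p\le K\|b\|\,e^{|t|}\,e^{-r|\omega|/4}\,\eps^{1/(2p)}.
\]
\end{lemma}

\begin{proof}
Let $\delta(a)=\|\partial_p(a;x)\|_p$ and $U_t=e^{itH_s}e^{-itH}$. We have $U_t(1/p)=E_se^{itH_s}E_s^{-1}e^{-itH}$, so $\|U_t^{\pm1}(1/p)\|\le K$ uniformly in $t$. From $\frac d{dt}U_t=is\,U_tV(it)$ we get
\[
[U_t,X]=is\int_0^tU_\tau[V(i\tau),X]U_\tau^{-1}U_t\,d\tau,\qquad[U_t^{-1},X]=-U_t^{-1}[U_t,X]U_t^{-1}.
\]
Multiply on the right by $e^{-H/p}$, and apply \eqref{eq:bare} to each term of $V$. This gives
\[
\delta(U_t^{\pm1})\le K\int_{-|t|}^{|t|}\delta(V(i\tau))\,d\tau\le Ke^{|t|}\eps^{1/p}.
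\]
Since $b^s(it)=U_tb(it)U_t^{-1}$, the Leibniz rule yields $\delta(b^s(it))\le K\big(\delta(b(it))+\|b\|e^{|t|}\eps^{1/p}\big)$. By \eqref{eq:bare} and \eqref{eq:change},
\[
\int e^{-2|\tau|}\,\|\partial_p^s(b^s(i\tau);x_s)\|_p\,d\tau\le K\|b\|\,\eps^{1/p}.
\]
As $f(\tau-t)\le Ce^{2|t|}e^{-2|\tau|}$, the quantity in the lemma is at most $K\|b\|e^{2|t|}\eps^{1/p}$. By \eqref{eq:filter} and Lemma \ref{lem:analytic}, it is also at most
\[
\|x_s\|_p\big(\|b_\omega^s\|+\|b_\omega^s(1/p)\|\big)\le K\|b\|e^{-r|\omega|/2}.
\]
The claim is the geometric mean of these two bounds.
\end{proof}

\head{Return to $L_2$:}
The number $N=p/2$ is an integer. Let $y_s=x_s^N$, so that $y_0=\xi$. The matrix $y_s$ need not be self-adjoint, and it depends nonlinearly on $\xi$.

\begin{lemma}\label{lem:return}
We have $\|y_1-\zeta\xi\zeta^*\|_2\le K\eps^{1/(2p)}$, and $\cE_A'(y_1)\le K\eps^{1/p}$ for every $A\in\cA$.
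\end{lemma}

\begin{proof}
By Duhamel's formula, $\frac d{ds}x_s=-x_sW$ with $W=\int_0^{1/p}V^s(u)\,du$. Split $W=W_>+W_<$, where
\[
W_>=c_f\int_0^\infty\!d\omega\int_0^{1/p}\!du\;V_\omega^s(u),\qquad W_<=c_f\int_{-\infty}^0\!d\omega\int_0^{1/p}\!du\;V_\omega^s(u).
\]
Then
\[
\frac{dy_s}{ds}=-\sum_{j=1}^Nx_s^j\,(W_>+W_<)\,x_s^{N-j}.
\]
We use \eqref{eq:telescope} for $H_s$ to move $W_>$ to the left and $W_<$ to the right. The $j$-th summand becomes $W_>^s(-j/p)\,y_s+y_s\,W_<^s((N-j)/p)$, plus an error. Since $N/p=\frac12$,
\[
\sum_{j=1}^NW_>^s(-j/p)=\Phi_s,\qquad\sum_{j=1}^NW_<^s\big((N-j)/p\big)=c_f\int_{-\infty}^0\!d\omega\int_0^{1/2}\!du\;V_\omega^s(u)=\Phi_s^*.
\]
Hence $\frac d{ds}y_s=-\Phi_sy_s-y_s\Phi_s^*+\mathcal R_s$. Each term of $\mathcal R_s$ is a product of $N-1$ factors $x_s$ and one twisted commutator. The argument of that commutator is $W_>^s(-l/p)$ with $1\le l\le N$, or $W_<^s(l/p)$ with $0\le l<N$. These involve $V_\omega^s(u)$ only for $|u|\le\frac12$ and $u\omega\le0$. H\"older's inequality, \eqref{eq:filter} and Lemma \ref{lem:transport} therefore give
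\[
\|\mathcal R_s\|_2\le K\iint_{|u|\le1/2,\ u\omega\le0}e^{u\omega}\,\|\partial_p^s(V_{\omega+2u}^s;x_s)\|_p\,du\,d\omega\le K\eps^{1/(2p)}.
\]
The first claim follows by integrating $\frac d{ds}\big(\zeta_s^{-1}y_s(\zeta_s^*)^{-1}\big)=\zeta_s^{-1}\mathcal R_s(\zeta_s^*)^{-1}$.

For the second claim, note that $\gamma(\omega)^{1/2}e^{u\omega}\le1$ when $0\le u\le\frac12$. By \eqref{eq:telescope} with $j=N$, followed by \eqref{eq:filter} and Lemma \ref{lem:transport},
\[
\|\partial_2'(L_\omega'(it);y_1)\|_2\le K\sum_{l=0}^{N-1}\|\partial_p'(A'_{\omega+2l/p}(it);x_1)\|_p\le Ke^{|t|}e^{-r|\omega|/4}\eps^{1/(2p)}.
\]
Insert this into \eqref{eq:form}. The integral converges because $w(t)\le2e^{-2\pi|t|}$.
\end{proof}

\head{Comparison of Dirichlet forms:}
Lemma \ref{lem:return} gives the same bound at every site. On a lattice we complement it with a bound that improves away from the perturbation. We use the Lieb--Robinson bound \cite{LR} in the following form. If $H\in\fH(k,\beta)$ has range $R$, if $b$ is supported on a set $S$ of at most $k$ sites, and if $A\in\cA$, then
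\begin{equation}\label{eq:LR}
\|[b(it),A]\|\le C\|b\|\,e^{|t|-\kappa\dist(A,S)}.
\end{equation}
Here $\dist(A,S)$ is the distance from the site of $A$ to $S$, and $\kappa=\kappa(k,\beta,d,R)>0$. The usual bound has a velocity in front of $|t|$. A weighted geometric mean with the trivial bound $2\|b\|$ removes it.

\begin{lemma}\label{lem:far}
Let $H,H'$ have range $R$, and set $\eta_A=\sum_S\|v_S\|e^{-\kappa\dist(A,S)/2}$. For self-adjoint $\xi$ with $\|\xi\|_2=1$,
\[
\cE_A'(\zeta\xi\zeta^*)\le K\big(\cE_A(\xi)+\eta_A^2\big).
\]
\end{lemma}

\begin{proof}
Differentiating in $s$ gives
\[
\frac d{ds}\big(\zeta_s^{-1}A^s(it)\zeta_s\big)=\zeta_s^{-1}\Big(i\int_0^t[V^s(i\tau),A^s(it)]\,d\tau+[\Phi_s,A^s(it)]\Big)\zeta_s.
\]
By \eqref{eq:LR} for $H_s$, the integral has norm at most $Ce^{|t|}\eta_A$. By \eqref{eq:LR} and Lemma \ref{lem:analytic},
\[
\|[(v_S)_\omega^s,A^s(it)]\|\le C\|v_S\|\min\big\{e^{|t|-\kappa\dist(A,S)},\,e^{-r|\omega|}\big\}.
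\]
We bound the minimum by the geometric mean and integrate as in \eqref{eq:zeta}. This gives $\|[\Phi_s,A^s(it)]\|\le Ce^{|t|}\eta_A$. Consequently,
\[
\|A'(it)\zeta-\zeta A(it)\|\le Ke^{|t|}\eta_A.
\]
Let $Y_{\omega,t}=L_\omega'(it)\zeta-\zeta L_\omega(it)$. Since $\gamma\le1$, Plancherel's theorem gives
\[
\int\|Y_{\omega,t}\xi\|_2^2\,d\omega\le K\eta_A^2\int f(\tau)^2e^{2|t+\tau|}\,d\tau\le Ke^{2|t|}\eta_A^2.
\]
On the other hand, \eqref{eq:KMS} for $H$ and $H'$ shows that
\[
\partial_2'(L_\omega'(it);\zeta\xi\zeta^*)=\zeta\,\partial_2(L_\omega(it);\xi)\,\zeta^*+Y_{\omega,t}\,\xi\zeta^*-\zeta\,(Y_{-1-\omega,t}\,\xi)^*.
\]
The lemma follows from \eqref{eq:form}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forms}]
For $\xi=\sigma^{1/2}$ we have $\eps=0$, and $X$ is a scalar. In this case Lemma \ref{lem:return} reads $\zeta e^{-H/2}\zeta^*=e^{-H'/2}$.

For $\xi\ge0$, inequality \eqref{eq:near} follows from Lemma \ref{lem:return}, because $(\cE_A')^{1/2}$ is a seminorm bounded by $C\|\cdot\|_2$. For self-adjoint $\xi$, homogeneity and \eqref{eq:markov} give
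\[
\cE_A'(\zeta\xi\zeta^*)\le2\sum_\pm\cE_A'(\zeta\xi_\pm\zeta^*)\le K\sum_\pm\|\xi_\pm\|_2^{2-2/p}\,\cE(\xi_\pm)^{1/p}\le K\cE(\xi)^{1/p}.
\]
On the lattice, we combine this with Lemma \ref{lem:far}:
\[
\cE_A'(\zeta\xi\zeta^*)\le K\big(\cE_A(\xi)+\min\{\cE(\xi)^{1/p},\eta_A^2\}\big)\le K\big(\cE_A(\xi)+\eta_A\,\cE(\xi)^{1/(2p)}\big).
\]
Since $\sum_A\eta_A\le C\sv$, summing over $A$ proves \eqref{eq:total}.
\end{proof}

\head{Comparison of relative entropies:}
An estimate with an additive error is enough here, because the gap will remove the error afterwards.

\begin{prop}\label{prop:entropy}
Let $\rho=\xi^2$ be a state with $\xi\ge0$. Put $\xi'=\zeta\xi\zeta^*$ and $\rho'=\xi'^2/\|\xi'\|_2^2$. Then
\[
D(\rho\|\sigma)\le K\big(D(\rho'\|\sigma')+1\big).
\]
\end{prop}

\begin{proof}
Let $T=\zeta^{-1}$, $\rho_1=T\rho'T^*$ and $\sigma_1=T\sigma'T^*$. We have $\xi=T\xi'T^*$, and $\sigma^{1/2}=c\,T\sigma'^{1/2}T^*$ with $K^{-1}\le c\le K$. Squaring these identities and using $K^{-1}\le T^*T\le K$, we find
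\[
\rho\le K\rho_1,\qquad\sigma_1\le K\sigma.
\]
The completely positive map $a\mapsto\|T\|^{-2}TaT^*$ does not increase the trace. As in \cite[Section 3]{JLR}, complete it to a channel by adding a direct summand. The functional $D(a\|b)-\tr a+\tr b$ is nonnegative, homogeneous and additive over direct sums. Data processing therefore gives
\[
D(\rho_1\|\sigma_1)-\tr\rho_1+\tr\sigma_1\le\|T\|^2D(\rho'\|\sigma').
\]
Let $\hat\rho=\rho_1/\tr\rho_1$. Since $K^{-1}\le\tr\rho_1\le K$ and $\ln\sigma_1\le\ln\sigma+\ln K$, we obtain $D(\hat\rho\|\sigma)\le K(D(\rho'\|\sigma')+1)$.

Finally, $\hat\rho=\theta\rho+(1-\theta)\rho_2$ for some state $\rho_2$ and some $\theta\ge K^{-1}$. The entropy of a mixture of two states exceeds the average of their entropies by at most $\ln2$. Hence $D(\hat\rho\|\sigma)\ge\theta D(\rho\|\sigma)-\ln2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lattice} and \ref{thm:graph}]
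Take the real span of self-adjoint eigenvectors for $\lambda_0(H),\dots,\lambda_j(H)$. Its image under $\xi\mapsto\zeta\xi\zeta^*$ has dimension $j+1$, and $\|\zeta\xi\zeta^*\|_2\ge K^{-1}\|\xi\|_2$. By the min-max principle, the sum of \eqref{eq:near} over $\cA$ gives Theorem \ref{thm:graph}, and \eqref{eq:total} gives Theorem \ref{thm:lattice}(i).

On the lattice, the gap is bounded above by a constant. Indeed, one of the three Pauli matrices on a given site, say $P$, has variance at least $2/3$ in $\sigma$. By \eqref{eq:plancherel} and \eqref{eq:LR}, $\cE(P\sigma^{1/2})\le C$. Together with \eqref{eq:chain}, this shows that $\aL\le\lambda\le C$, for both $H$ and $H'$. Part (i) with the two Hamiltonians exchanged now reads $\lambda(H)\le K\lambda(H')^{1/(2p)}$, which is (ii).

For (iii), let $\xi\ge0$ with $\|\xi\|_2=1$. Proposition \ref{prop:entropy}, the LSI for $H'$ and \eqref{eq:total} give
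\[
\Ent(\xi)\le K\Big(\frac{\cE'(\zeta\xi\zeta^*)}{\aL(H')}+1\Big)\le\frac K{\aL(H')}\big(\cE(\xi)+\|\xi\|_2^2\big).
\]
By homogeneity and \eqref{eq:markov}, the resulting bound on $\Ent(\xi)$ holds for every self-adjoint $\xi$. Apply it to $\xi^\circ$, which satisfies $\cE(\xi^\circ)=\cE(\xi)\ge\lambda(H)\|\xi^\circ\|_2^2$. Then \eqref{eq:rothaus} yields
\[
\aL(H)\ge K^{-1}\lambda(H)\,\aL(H').
\]
Exchanging $H$ and $H'$ and using (ii) proves the first inequality in (iii). The second follows from $\aL\le\lambda$.
\end{proof}

\begin{rem}
The Gaussian weight $e^{-(\omega+1)^2/2}$ is at most $\gamma(\omega)$. By \eqref{eq:form}, a lower bound on the gap or the LSI constant of the Gaussian sampler is therefore also an input for Theorem \ref{thm:lattice}. For instance, start from the high-temperature systems of \cite[Theorem 3.2]{CDL} and cool a bounded region to any fixed positive temperature. The Metropolis sampler of the new Hamiltonian still has volume-independent LSI and modified LSI constants.
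\end{rem}

\section{Tunneling and the necessity of the exponent}\label{sec:tunnel}

We now prove Theorem \ref{thm:sharp}. The example is an Ising ferromagnet whose spin flips are controlled by a multicolored version of the East model \cite{JE} on a tree. A conservation law of $H$ freezes most of the spins, so the sampler has to climb the energy barrier. One term at the root breaks this law and opens a tunnel between the two wells.

In this section $k=6$, $\beta$ is large, and $n$ is large in terms of $\beta$. The letter $B$ denotes absolute constants, which may change from line to line, while $C$ may depend on $\beta$.

\head{The model:}
Consider the rooted binary tree of depth $m$. Each vertex $v$ carries a label $\ell_v\in\{0,\dots,7\}$, stored in three qubits. Each leaf $v$ also carries seven spins $(v,c)$, for $c=1,\dots,7$. There are $n_s=7\cdot2^m$ spins, and $n/2\le n_s\le n$. We allow three kinds of moves between computational basis states:
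\begin{enumerate}
\item[(a)] a vertex whose parent has label $c\ne0$ switches its own label between $0$ and $c$;
\item[(b)] the spin $(v,c)$ flips, provided that $\ell_v=c$;
\item[(c)] the root changes its label to any other value.
\end{enumerate}
Let $T$ be the adjacency matrix of the moves (a) and (b), and let $T_0$ be that of (c). Then $T$ is a sum of fewer than $n$ terms of norm one, each acting on at most six qubits, and $\|T_0\|=7$.

Put $J=\beta-1$. On the set of spins, choose a $\Delta$-regular graph whose nontrivial adjacency eigenvalues are at most $\Delta/J$ in modulus. By Friedman's theorem \cite{Friedman}, such graphs exist for all large $m$, with $\Delta$ depending only on $\beta$. Let $Z_i$ be the diagonal Pauli matrix on qubit $i$, and define
\[
H_0=-\frac J\Delta\sum_{\text{edges }\{i,j\}}Z_iZ_j,\qquad H=H_0-T,\qquad H'=H-\tfrac17T_0.
\]
For $\beta\ge8$, all three Hamiltonians belong to $\fH(6,\beta)$. They commute with the simultaneous flip of all spins. Let $M$ be the sum of $Z_i$ over the spins, and let $H_{\mathrm{cw}}=-JM^2/(2n_s)$ be the Curie--Weiss Hamiltonian. The eigenvalue condition gives $\|H_0-H_{\mathrm{cw}}\|\le n$. Hence $H$ and $H'$ are within $2n$ of $H_{\mathrm{cw}}$ in norm.

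\begin{prop}\label{prop:slow}
$\lambda(H)\le e^{-\beta n/6}$.
\end{prop}

\begin{proof}
Define the color of a leaf as the last nonzero label on the path from the root to that leaf, or as $0$ if there is none. The moves (a) and (b) preserve all colors, and the spin $(v,c)$ can flip only if $v$ has color $c$. Therefore
\[
M_*=\sum_{v\text{ leaf}}\ \sum_{c\ne\operatorname{color}(v)}Z_{(v,c)}
\]
commutes with $H$. Since $\|M-M_*\|\le2^m$, a single Pauli matrix changes $M_*$ by at most $2^{m+1}+2$.

Let $X=\operatorname{sign}M_*$, and let $\Pi$ be the spectral projection onto $|M_*|\le2^{m+1}+2$. Both commute with $H$, and $[A(it),X]=[A(it),X]\Pi$ for all $A\in\cA$. By \eqref{eq:plancherel}, $\cE(X\sigma^{1/2})\le6n\tr\sigma\Pi$. The vector $X\sigma^{1/2}$ is orthogonal to $\sigma^{1/2}$ by the flip symmetry, and its squared norm is at least $1-\tr\sigma\Pi$.

On the range of $\Pi$ we have $|M|\le n_s/2$, and hence $H\ge-Jn_s/8-2n$. The lowest eigenvalue of $H$ is at most $-Jn_s/2+2n$. Thus $\tr\sigma\Pi\le2^ne^{4n-3Jn/16}$. Since $3/16>1/6$, the claim follows for large $\beta$.
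\end{proof}

\head{The tunnel splitting:}
The tree allows many moves to be made in parallel. This is why the next bound is exponential in $n$ and not in $n\ln n$.

\begin{lemma}\label{lem:ground}
The Hamiltonian $H'$ has a unique normalized ground state $\psi$ with positive entries, and $\psi$ is invariant under the spin flip. The rest of the spectrum of $H'$ lies at least $\beta^{-Bn}$ above the ground energy.
\end{lemma}

\begin{proof}
We first show that every entry of $e^{-H'/\beta}$ is at least $\beta^{-Bn}$. Let $T_1=T+T_0$ and $\tau=1/(7\beta)$. Entrywise, $n-H'/\beta\ge\tau T_1\ge0$, and so $e^{-H'/\beta}\ge e^{-n}e^{\tau T_1}$.

Assign depth $m+1$ to the spins. Call a set of legal moves at distinct vertices or spins of one depth a round. The $q$ moves of a round can be made in any order. The entry of $e^{tT_1}$ between the configurations before and after the round is therefore at least $q!\,t^q/q!=t^q$.

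Any configuration can be brought to the one with all labels $0$ and all spins up, as follows. First set the root to $0$. Then treat the depths $j=1,\dots,m+1$ in turn, so that all labels at depths less than $j$ are $0$. For each $c=1,\dots,7$:
\begin{itemize}
\item set the depths $0,1,\dots,j-1$ successively to $c$;
\item erase the labels $c$ at depth $j$ or, if $j=m+1$, flip the spins $(v,c)$ that point down;
\item reset the depths $j-1,\dots,1,0$ successively to $0$.
\end{itemize}
At depth $m+1-h$ this uses at most $14(h+1)$ rounds, each with at most $2^{-h}n$ moves. Allot the time $4^{-h}\tau/50$ to each of these rounds. The total time is less than $\tau/2$. The entries of $e^{tT_1}$ are nonnegative and nondecreasing in $t$. Joining two arbitrary configurations through the reference one, we see that every entry of $e^{\tau T_1}$ is at least
\[
\prod_{h\ge0}\big(4^{-h}\tau/50\big)^{28(h+1)2^{-h}n}\ge\beta^{-Bn}.
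\]

By the Perron--Frobenius theorem, the largest eigenvalue $\theta$ of $e^{-H'/\beta}$ is simple and has a positive eigenvector $\psi$. By uniqueness, $\psi$ is flip invariant. We have $\theta\le e^{2n}$, because $\|H'\|\le2\beta n$. The eigenvalue equation then gives $\psi(y)\ge\beta^{-Bn}$ for every configuration $y$. So all entries of the stochastic matrix $e^{-H'/\beta}(y,y')\psi(y')/(\theta\psi(y))$ are at least $\beta^{-Bn}$. By Doeblin's bound, its second eigenvalue is at most $1-\beta^{-Bn}$. Taking logarithms proves the last claim.
\end{proof}

\head{Relaxation inside the wells:}
Next we apply the results of Section \ref{sec:Lp} to $H'$. It is essential that the constant $B$ below does not depend on $\beta$.

\begin{lemma}\label{lem:wells}
We have $\lambda_2(H')\ge e^{-Bn}$. Moreover, every self-adjoint $\xi$ satisfies
\begin{equation}\label{eq:observe}
\|\xi\|_2^2\le e^{Bn}\big(\cE'(\xi)+\|\xi\psi\|^2\big).
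\end{equation}
\end{lemma}

\begin{proof}
Let $\scw$ be the Gibbs state of $H_{\mathrm{cw}}$ on all $n$ qubits. Let $P_\pm$ project onto the configurations with $\pm M>0$, where ties are broken by a fixed spin. Then $P_++P_-=1$, and the spin flip exchanges the two projections.

We start with an inequality for $\scw$. For a matrix $X$, put $\delta=\max_{A\in\cA}\|[A,X]\scw^{1/p}\|_p$. We claim that there are scalars $c_\pm$ with
\begin{equation}\label{eq:twowell}
\|(X-c_+P_+-c_-P_-)\,\scw^{1/p}\|_p\le2n\,2^{n/p}\,\delta.
\end{equation}
Each pinching $Y\mapsto\frac12(Y+Z_iYZ_i)$ is a contraction for the norm $\|Y\scw^{1/p}\|_p$, and it moves $X$ by at most $\delta/2$. So $X$ is within $n\delta/2$ of its diagonal part in this norm. If $y$ and $y'$ differ in one qubit and $A$ is the Pauli matrix that exchanges them, then the $(y',y)$ entry of $[A,X]$ is $X_{yy}-X_{y'y'}$. Hence $|X_{yy}-X_{y'y'}|\,\scw(y)^{1/p}\le\delta$. Let $y_\pm$ be the configuration with all labels $0$ and all spins $\pm1$, and put $c_\pm=X_{y_\pm y_\pm}$. Every configuration $y$ in the range of $P_\pm$ reaches $y_\pm$ in at most $n$ flips, along which $\scw$ does not decrease. Thus $|X_{yy}-c_\pm|\,\scw(y)^{1/p}\le n\delta$, and \eqref{eq:twowell} follows.

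We now change the measure. Apply Lemma \ref{lem:analytic} to $H_0$ and $H'$, whose terms differ by at most $n$ in total norm. Since $H_0$ commutes with $H_{\mathrm{cw}}$, and the partition functions of $H'$ and $H_{\mathrm{cw}}$ differ by a factor of at most $e^{2n}$, we get
\[
\|\scw^{-1/p}\sigma'^{1/p}\|\le e^{5n/p},\qquad\|\sigma'^{-1/p}\scw^{1/p}\|\le e^{5n/p}.
\]
Let $\xi$ be self-adjoint with $\|\xi\|_2=1$, and set $x=\xi_+^{2/p}-\xi_-^{2/p}$, so that $\|x\|_p=1$. By \eqref{eq:pointwise} and \eqref{eq:markov}, $\|\partial_p'(A;x)\|_p\le Cn\cE'(\xi)^{1/p}$. Applying \eqref{eq:twowell} to $X=x\sigma'^{-1/p}$ gives
\[
\|x-(c_+P_++c_-P_-)\sigma'^{1/p}\|_p\le\Theta,\qquad\Theta=Cn^2e^{Bn/p}\,\cE'(\xi)^{1/p}.
\]
In particular, $\max_\pm|c_\pm|\ge1-\Theta$. The vector $\psi$ is an eigenvector of $\sigma'$ with eigenvalue at least $2^{-n}$, and $\|P_\pm\psi\|^2=\frac12$. Hence each of the two numbers
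\[
\|x\psi\|\qquad\text{and}\qquad\max_\pm|\langle P_\pm\psi,xP_\pm\psi\rangle|
\]
is at least $\frac142^{-n/p}\max_\pm|c_\pm|-\Theta$. If $\phi$ denotes either of them, we conclude that $1\le Cn^2e^{Bn/p}(\cE'(\xi)^{1/p}+\phi)$. For large $n$ we have $(2Cn^2)^p\le e^n$, and therefore
\begin{equation}\label{eq:either}
1\le e^{Bn}\big(\cE'(\xi)+\phi^p\big).
\end{equation}

Jensen's inequality gives $\|x\psi\|^p\le\|\xi\psi\|^2$, so the first choice of $\phi$ proves \eqref{eq:observe}. For the eigenvalue bound, consider the unit sphere in the real span of self-adjoint eigenvectors for $\lambda_0(H'),\lambda_1(H'),\lambda_2(H')$. The map $\xi\mapsto(\langle P_\pm\psi,xP_\pm\psi\rangle)_\pm$ from this sphere to $\mathbb R^2$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $\xi$. The second choice of $\phi$ in \eqref{eq:either} then gives $\lambda_2(H')\ge\cE'(\xi)\ge e^{-Bn}$.
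\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Proposition \ref{prop:slow}, it remains to bound $\lambda'=\lambda(H')$ from below. Put $\eta^2=e^{2\pi}\lambda'/\lambda_2(H')$. If $\eta\ge1$, then Lemma \ref{lem:wells} finishes the proof, so assume that $\eta<1$.

Let $\xi$ be a self-adjoint unit eigenvector for $\lambda'$, and let $\xi_t=e^{itH'}\xi e^{-itH'}$. This is a self-adjoint unit vector orthogonal to $\sigma'^{1/2}$. Shifting time in \eqref{eq:form} gives $\cE'(\xi_t)\le e^{2\pi|t|}\lambda'$. For $|t|\le1$, the component of $\xi_t$ orthogonal to $\xi$ therefore has norm at most $\eta$. The function $t\mapsto\tr(\xi\xi_t)$ is real and continuous, and it equals $1$ at $t=0$. It follows that $\tr(\xi\xi_t)\ge(1-\eta^2)^{1/2}$, and so
\[
\|\xi_t-\xi\|_2\le\sqrt2\,\eta\qquad(|t|\le1).
\]

Let $e_0$ be the ground energy of $H'$, and take $t=1/(4\beta n)$. Then $0\le t(H'-e_0)\le1$ and $(\xi_t-\xi)\psi=(e^{it(H'-e_0)}-1)\xi\psi$. Since $|e^{iu}-1|\ge u/2$ on $[0,1]$, Lemma \ref{lem:ground} shows that the component of $\xi\psi$ orthogonal to $\psi$ has norm at most $\beta^{Bn}\eta$.

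Choose $c\in\mathbb R$ such that $\tilde\xi=\xi-c\,\sigma'^{1/2}$ satisfies $\langle\psi,\tilde\xi\psi\rangle=0$. Then $\|\tilde\xi\psi\|\le\beta^{Bn}\eta$, while $\|\tilde\xi\|_2\ge1$ and $\cE'(\tilde\xi)=\lambda'$. The two parts of Lemma \ref{lem:wells} now give
\[
1\le e^{Bn}\big(\lambda'+\beta^{Bn}\eta^2\big)\le\beta^{Bn}\lambda'.\qedhere
\]
\end{proof}

\end{document}
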